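\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{numex}{Example}
\newtheorem{remarks}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\per}{\operatorname{per}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

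\begin{document}

\title{Packet Scheduling with a Limited Set of Switch Configurations:\\ The Optimal Distortion under Uniform Loading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $N\times N$ input queued switch has $N!$ service configurations. Dua and Bambos proposed tracking target outflow profiles with a small subset of them, and asked how much performance is lost. This paper determines the loss, up to absolute constant factors, for uniform i.i.d.\ target profiles with load $\rho=1-\eps\in[1/2,1)$. Distortion is measured by the mean absolute deviation of a stream from its target. The scheduler may choose the best set of $M$ configurations, idle any connection, serve packets early, and see all future targets.

The optimal distortion has order $1/\eps$ for $N\le M\le N^2/2$. It has order $1/(N\eps)+\min\{1/\eps,\sqrt{N/\log(M/N^2)}\}$ for $C_0N^2\le M\le e^N$, where $C_0$ is an absolute constant. It has order $1/(N\eps)+M^{-1/(\rho N)}$ for $e^N\le M\le N!$. The upper bounds use causal policies in the first two ranges and finite lookahead in the third.

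Two conclusions hold at fixed load as $N\to\infty$. First, $(N!)^{\rho+o(1)}$ configurations are necessary and sufficient to come within a constant factor of the unrestricted optimum. Second, among policies that never serve early, none with $e^{o(N)}$ configurations has a smaller limiting distortion than blind round robin. The same limit applies to the periodic subset selection policies of Dua and Bambos when their period is much larger than $\log N$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A stream of stored media comes with a list of times at which its packets should leave a switch. Dua and Bambos \cite{dua} call this list the \emph{target outflow profile} of the stream. Streams compete for the ports of an input queued (IQ) switch, so they cannot all follow their profiles exactly. The scheduler has to keep the resulting leads and lags small.

The main design idea of \cite{dua} is to avoid searching all $N!$ configurations of the switch. The scheduler works inside a subset of $N$ configurations, which may be replaced from time to time. Two questions are posed in \cite[Section III-B]{dua}: how much performance does this restriction cost, and can the loss be recovered at low complexity? The theorems there concern stability, that is, whether the mean lags stay finite. The size of the distortion is studied by simulating a $16\times16$ switch.

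Both questions are instances of a more basic one. Call a set of configurations a \emph{library}. \emph{What is the least distortion that any library of $M$ configurations can deliver?} The number $M$ counts the candidates examined by a scheduler that searches exhaustively. It also counts the states of a fabric with built-in matchings, such as a rotor switch \cite{rotornet}.

We answer this question for uniform i.i.d.\ loading. This is the loading for which \cite{dua} recommends a single subset, and it is a standard benchmark for queue size scaling. The answer has three ranges. With at most $N^2/2$ configurations, no scheduler beats round robin by more than a constant factor. Once $M$ passes a constant multiple of $N^2$, the distortion in heavy traffic drops by a factor of order $N$. At a fixed load, however, reducing the order of the distortion requires more than exponentially many configurations, and the load itself appears in the exponent.

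\subsection{Related work}

The closest earlier lower bound is due to Neely, Modiano and Cheng \cite{neely}. They showed that schedulers which ignore the backlog have mean delay $\Omega(N)$, whereas a batching scheduler using all configurations has delay $O(\log N/\eps^2)$. Our lower bounds allow the scheduler to see the backlog and the entire future, and constrain only the number of configurations. The optimality of evenly spaced open-loop schedules goes back to Hajek \cite{hajek}.

For causal scheduling of the unrestricted switch, Shah, Tsitsiklis and Zhong \cite{stz} asked whether the mean total backlog can be of order $N/\eps$. This order is attained in heavy traffic \cite{swz,maguluri}. For uniform loading, Ameen and Wang \cite{ameen} recently obtained $O(N\log(N/\eps)/\eps^{1+\delta})$ for every fixed $\delta>0$. These results place no limit on the library. Our term $1/(N\eps)$ is the same quantity divided among $N^2$ streams. We attain it by using leads or lookahead, so we make no claim about the question in \cite{stz}.

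Another line of work decomposes a given traffic matrix into few configurations, chosen after the matrix is seen \cite{towles,keslassy}. A library, in contrast, is fixed before the profiles are drawn. Tradeoffs between delay and control resources have been studied for load balancing \cite{gamarnik}. We know of no earlier determination of the tradeoff between distortion and library size in a switch.

Several tools are borrowed. Lemma \ref{lem:hull} is an analogue, for permutation matrices, of results on random polytopes \cite{gluskin,guedon}. A random permutation matrix is too sparse to satisfy the small-ball hypothesis of \cite{guedon} with absolute constants, so we work with an Orlicz norm of the kind found in \cite{kwapien}. Splitting the state into port totals and an orthogonal remainder follows \cite{maguluri}. Lemma \ref{lem:count} combines classical lower and upper bounds on permanents. Section \ref{sec:large} also uses the store-and-forward allocation, brought to switch scheduling in \cite{swz}, and the rounding argument of Beck and Fiala \cite{beck}.

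\subsection{Contributions}

The main contribution is Theorem \ref{thm:main}. Under uniform i.i.d.\ loading, it gives matching upper and lower bounds on the optimal distortion for every $N$ and every $\rho\in[1/2,1)$. It covers every library size from $N$ to $N!$, except for a window of constant ratio around $N^2$.

Theorem \ref{thm:rr} adds an exact constant. At fixed load, policies without leads that use subexponentially many configurations are asymptotically no better than round robin. This applies to the subset based policies of \cite{dua}, as made precise in Corollary \ref{cor:dua}.

The main new tool is Theorem \ref{thm:pool}, which needs no statistical assumption. It provides one library that serves every sequence of suitably spread batches of packets, with bounded backlog and without losing any capacity.

\subsection{Organization of the paper}

Section \ref{sec:model} gives the model, the main theorem and the lower bounds. Sections \ref{sec:small}, \ref{sec:medium} and \ref{sec:large} treat small, intermediate and large libraries. Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

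\subsection{Notations and conventions}

Matrices are in boldface, and $\one$ is the all ones matrix. The inner product $\langle\cdot,\cdot\rangle$, the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$, inequalities and positive parts are all entrywise. A \emph{line} is a row or a column. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants with subscripts stay fixed.

\section{Minimizing Stream Distortion with a Library}
\label{sec:model}

\subsection{Switching model}

We use the model of \cite{dua}, written with $N\times N$ matrices, $N\ge2$. Each pair $e=(i,j)$ of an input and an output has a virtual output queue (VOQ) holding an unlimited supply of cells. We set $x^t_e=1$ if a cell of this stream should leave in slot $t$, and $x^t_e=0$ otherwise. Under \emph{uniform i.i.d.\ loading} the $x^t_e$ are independent Bernoulli variables with mean $\rho/N$. Throughout, $\rho\in[1/2,1)$ and $\eps=1-\rho$.

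A \emph{configuration} is a permutation matrix. A policy with library $\cS$ selects in slot $t$ a configuration $\bv^t\in\cS$ and a $0$--$1$ service matrix $\br^t\le\bv^t$. Thus every partial configuration of a library member is available at no charge. The deviations evolve as
\begin{equation}
\bd^t=\bd^{t-1}+\br^t-\bx^t,\qquad \bd^0=\mathbf 0 .
\end{equation}
Positive entries are leads and negative entries are lags.

A policy may be randomized and may depend on all the targets, including future ones. It is \emph{causal} if its decision in slot $t$ uses no target after slot $t$. It is \emph{lead-free} if $\bd^t\le\mathbf 0$ for all $t$.

\begin{definition}
The \textbf{distortion} of a policy is
\[
D=\limsup_{T\to\infty}\frac1{TN^2}\sum_{t=1}^T\E\|\bd^t\|_1 .
\]
We write $D^\star(N,M,\rho)$ for the infimum of $D$ over all libraries of at most $M$ configurations and all policies.
\end{definition}

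This is the cost of \cite{dua} with cost function $\phi(k)=|k|$, averaged over streams and slots. For a lead-free policy, $N^2D$ is the mean total backlog of a classical switch with arrivals $\bx^t$.

\subsection{The optimal distortion}

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C,C_0>0$ with the following property. Under uniform i.i.d.\ loading, for all $N\ge2$, $\rho\in[1/2,1)$ and $N\le M\le N!$, we have $cF\le D^\star(N,M,\rho)\le CF$ in each of the three cases
\begin{equation}
\label{eq:main}
F=\begin{cases}
\dfrac1\eps, & M\le N^2/2,\\[2ex]
\dfrac1{N\eps}+\min\left\{\dfrac1\eps,\sqrt{\dfrac{N}{\log(M/N^2)}}\right\}, & C_0N^2\le M\le e^N,\\[3ex]
\dfrac1{N\eps}+M^{-1/(\rho N)}, & M\ge e^N .
\end{cases}
\end{equation}
The upper bound is attained by a causal policy in the first two cases, and with a lookahead of at most $N^3$ slots in the third.
\end{theorem}

The proof is assembled at the end of Section \ref{sec:large}.

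\begin{numex}[Heavy traffic]
Let $\eps\le N^{-3/2}$ and let $N$ be large. Every library of $N^2/2$ configurations has distortion at least of order $1/\eps$. A suitable library of $\lceil C_0N^2\rceil$ configurations has distortion of order $1/(N\eps)$, which is optimal even among policies using all $N!$ configurations.
\end{numex}

\begin{numex}[Fixed load]
Fix $\rho$ and let $N\to\infty$. The unrestricted optimum has order $1/N$. With $(N!)^\alpha$ configurations, $0<\alpha\le\rho$, the optimum has order $N^{-\alpha/\rho}$. Hence $(N!)^{\rho+o(1)}$ configurations are necessary and sufficient for distortion $O(1/N)$.
\end{numex}

\begin{remarks}
For $N^2/2<M<C_0N^2$ we obtain only the bounds that follow from monotonicity in $M$. The constants are not optimized, and some are very large. The libraries in the second and third cases are obtained by random selection, and we make no claim about the time needed to search them.
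\end{remarks}

\subsection{Lower bounds}

\begin{theorem}
\label{thm:lower}
Under uniform i.i.d.\ loading, every policy with a library of at most $M$ configurations satisfies the following bounds.
\begin{enumerate}
\item[(i)] $D\ge c/(N\eps)$.
\item[(ii)] $D\ge cM^{-1/(\rho N)}$.
\item[(iii)] $D\ge c/\eps$ if $M\le N^2/2$.
\item[(iv)] $D\ge c\min\{1/\eps,\sqrt{N/\log(M/N^2)}\}$ if $eN^2\le M\le e^N$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

Bound (i) comes from congestion at a single port. Bound (ii) holds because a fixed configuration is unlikely to contain $\rho N$ streams that all have a target near the current slot. For (iii) and (iv), consider the total service offered over a window. It lies in a subspace of low dimension in the first case, and takes few values in the second. Either way it cannot follow $N^2$ independent target counts.

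\section{Small Libraries}
\label{sec:small}

The $N$ circular shifts of a configuration form a \emph{configuration subset} in the sense of \cite{dua}. Their sum is $\one$. The \textbf{Round Robin} (RR) policy cycles through one such subset, whatever the state. It serves a connected VOQ $e$ in slot $t$ if $d^{t-1}_e-x^t_e<0$.

The next theorem also covers policies that change their subset over time. For a given policy, let $\Xi(\tau)$ be the maximum over $t$ of the number of sequences $(\bv^{t+1},\dots,\bv^{t+\tau})$ that it can produce. A library of size $M$ gives $\Xi(\tau)\le M^\tau$.

\begin{theorem}
\label{thm:rr}
Assume uniform i.i.d.\ loading.
\begin{enumerate}
\item[(a)] RR is causal and lead-free, and has $D\le\rho/(2\eps)$.
\item[(b)] Fix $\rho$ and take a lead-free policy for each $N$. Suppose that $\log\Xi(sN)=o(N^2)$ for every fixed integer $s\ge1$, as is the case when $M=e^{o(N)}$. Then
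\[
\liminf_{N\to\infty}D\ \ge\ \frac{\rho}{2\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:rr}.
\end{IEEEproof}

\begin{corollary}
\label{cor:dua}
The conclusion of Theorem \ref{thm:rr}(b) holds for the policies MSL-SS, LLF-SS, MSL-RS and LLF-RS of \cite{dua}. It holds for MSL-pSEL($P$) and LLF-pSEL($P$) whenever $P/\log N\to\infty$.
\end{corollary}

\begin{IEEEproof}
All these policies are lead-free. The SS policies use one subset. The RS policies use at most one subset for each of the at most $N^2$ terms of a Birkhoff--von Neumann decomposition, so $M\le N^3$. Under pSEL($P$), a window of $sN$ slots meets at most $sN/P+2$ selection periods. Hence $\log\Xi(sN)\le(sN/P+2)N\log N+sN\log N=o(N^2)$.
\end{IEEEproof}

The period suggested in \cite{dua} is of order $N$. With that period and at fixed uniform load, periodic selection therefore loses a factor of order at least $N$ against the unrestricted optimum.

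\section{Intermediate Libraries}
\label{sec:medium}

\subsection{Library construction}

Let $\cH$ be the space of real $N\times N$ matrices whose line sums are all zero. A deviation in $\cH$ is an imbalance among streams that does not show in the port totals. We need a library that can push against every such imbalance.

\begin{lemma}
\label{lem:hull}
There are absolute constants $C_0\ge e^4$ and $c_0\in(0,1]$ such that the following holds. Let $C_0N^2\le M\le e^N$ and put $\eta=c_0\sqrt{\log(M/N^2)/N}$. Then some set $\cR$ of at most $M-N$ configurations satisfies
\[
\min_{\bv\in\cR}\langle\by,\bv\rangle\le-\frac\eta N\|\by\|_1\qquad\text{for all }\by\in\cH .
\]
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:hull}.
\end{IEEEproof}

\subsection{The PMSL policy}

Suppose that $\eps\le\eta/4$. The library consists of $\cR$ and one configuration subset. In slot $t$, write $\bd^{t-1}=\by+\bz$ with $\by\in\cH$ and $\bz\perp\cH$. The \textbf{Projected Maximum Sum of Lags} (PMSL) policy takes one of the following actions, each with probability $1/2$.
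\begin{enumerate}
\item Select $\bv\in\cR$ minimizing $\langle\by,\bv\rangle$, and serve all its VOQs.
\item Select a uniformly random member of the configuration subset. Idle each of its VOQs having $z_e>0$ with probability $4\eps$, and serve the rest.
\end{enumerate}
The first action corrects imbalances among streams. The second regulates the port totals.

\begin{theorem}
\label{thm:pmsl}
Let $C_0N^2\le M\le e^N$ and $\eps\le\eta/4$. Under uniform i.i.d.\ loading, the causal policy PMSL has $D\le 4/\eta+3/(N\eps)$.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:pmsl}.
\end{IEEEproof}

\section{Large Libraries}
\label{sec:large}

\subsection{Serving batches from a pool}

When the distortion is much less than one, few VOQs lag at any time, and a useful configuration has to fit inside a sparse graph. Serving a batch of cells to exhaustion is then difficult, since its last matchings leave no freedom of choice. We instead keep a pool of waiting cells that is never allowed to run low.

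\begin{definition}
Fix an integer $m$ with $N/2\le m\le N$. A \textbf{pool of level $Y$}, for an integer $Y\ge1$, is a nonnegative integer matrix $\bq$ with line sums at most $Y$ and $\|\bq\|_1=mY$. A partial configuration $\br\le\bq$ is \textbf{good} for $\bq$ if it has exactly $m$ ones, has a one in every line of $\bq$ whose sum is $Y$, and satisfies $\langle\br,\bq\rangle\ge\|\bq\|_2^2/(2Y)$.
\end{definition}

Removing a good $\br$ lowers the level by one. The last condition keeps the pool from accumulating in a few VOQs.

\begin{lemma}
\label{lem:count}
Let $\bq$ be a pool of level $Y\le2N$, and put $K=\|\bq\|_2^2/(mY)$. At least $e^{-153N}(Y/K)^m$ partial configurations are good for $\bq$.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:count}.
\end{IEEEproof}

For an integer $1\le B\le N$ and a real $A\ge1$, a \emph{$(B,m,A)$-batch} is a nonnegative integer matrix $\bG$ with line sums at most $B$, $\|\bG\|_1\le mB$ and $\|\bG\|_2^2\le ANB$.

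\begin{theorem}
\label{thm:pool}
For all such $B,m,A$, there are a library of at most $(CA)^N(N/B)^m$ configurations and a causal service rule with the following property. If an arbitrary $(B,m,A)$-batch of cells is handed to the rule every $B$ slots, then it serves only cells handed to it, and at most $2NB$ of them are ever waiting.
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:pool}.
\end{IEEEproof}

No slack is required here. When $m=N$, every batch may load every port fully.

\subsection{Forming the batches}

The targets in $B$ consecutive slots form a batch with high probability once $B$ is of order $\log N/\eps^2$, as in \cite{neely}. With lookahead, one can take $B$ of order $1/\eps$ by rounding a fluid schedule.

\begin{theorem}
\label{thm:large}
Assume uniform i.i.d.\ loading and $M\ge e^N$.
\begin{enumerate}
\item[(a)] Some policy with at most $M$ configurations and a lookahead of at most $N^3$ slots has $D\le C\big(1/(N\eps)+M^{-1/(\rho N)}\big)$.
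\item[(b)] Some causal policy with at most $M$ configurations has $D\le C\big(\log N/(N\eps^2)+M^{-1/(\rho N)}\big)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix \ref{app:large}.
\end{IEEEproof}

\begin{remarks}
By part (b), at fixed load the optimal order is attained causally for $e^N\le M\le(N/\log N)^{\rho N}$.
\end{remarks}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The lower bounds follow from Theorem \ref{thm:lower}. For the upper bounds, use RR in the first case. In the second case, use PMSL if $\eps\le\eta/4$ and RR otherwise. The third case is Theorem \ref{thm:large}(a).
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

Under uniform i.i.d.\ loading, $N$ configurations keep the lags of a switch finite. Matching the unrestricted distortion up to a constant factor takes on the order of $N^2$ configurations in heavy traffic, and $(N!)^{\rho+o(1)}$ at a fixed load $\rho$. Stability therefore says little about the cost of subset based scheduling.

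Three questions remain open: the tradeoff for nonuniform loads, the behavior inside the window around $N^2$, and the construction of optimal libraries that can be searched quickly.

\section{Appendix}

We twice use Kingman's bound \cite{kingman}. If $W_0=0$ and $W_{j+1}=(W_j+\zeta_j)_+$, with i.i.d.\ $\zeta_j$ of negative mean, then $\E W_j\le\operatorname{Var}(\zeta_0)/(2|\E\zeta_0|)$ for all $j$.

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We may assume $D<\infty$. For the window of slots $t+1,\dots,t+\tau$, let $\bX$ be the sum of the target matrices and $\bO$ the sum of the configurations selected. Since $\bd^{t+\tau}-\bd^t\le\bO-\bX$, we have $\|(\bX-\bO)_+\|_1\le\|\bd^t\|_1+\|\bd^{t+\tau}\|_1$. Averaging over $t$ gives
\begin{equation}
\label{eq:window}
D\ge\frac1{2N^2}\inf_t\E\|(\bX-\bO)_+\|_1 .
\end{equation}

\subsubsection{Bound (i)}
A row of $\bO$ sums to $\tau$. A row sum $Z$ of $\bX$ is binomial, with mean $\rho\tau$ and variance $\sigma^2\ge\tau/4$. By (\ref{eq:window}), $D\ge\E(Z-\tau)_+/(2N)$.

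The fourth central moment of $Z$ is at most $3\sigma^4+\sigma^2\le7\sigma^4$. H\"older's inequality then gives $\E(Z-\E Z)_+=\frac12\E|Z-\E Z|\ge c_1\sqrt\tau$. Hence $\E(Z-\tau)_+\ge c_1\sqrt\tau-\eps\tau$. If $\eps\le c_1/2$, the choice $\tau=\lfloor(c_1/(2\eps))^2\rfloor$ makes this at least $c/\eps$. Otherwise take $\tau=1$ and use $\Prob[Z\ge2]\ge1/32$.

\subsubsection{Bound (ii)}
Define $B\in(0,N)$ by $\rho N\log(N/B)=\log M+N\log3+N$. Let $h^t_e$ be the distance from slot $t$ to the nearest target slot of stream $e$, and put
\[
w^t_e=\Big(\log\frac NB-\frac{1+h^t_e}{B}\Big)_+ .
\]
For each integer $u\ge0$ we have $\Prob[h^t_e=u]\le2/N$. Therefore
\[
\E e^{w^t_e}\le1+\frac2B\sum_{u\ge1}e^{-u/B}\le3 .
\]
The streams are independent, so $\E e^{\langle\bv,\bw^t\rangle}\le3^N$ for every fixed configuration $\bv$. By Jensen's inequality,
\begin{equation}
\label{eq:score}
\E\max_{\bv\in\cS}\langle\bv,\bw^t\rangle\le\log M+N\log3 .
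\end{equation}

In each stream, pair the $k$th service with the $k$th target if both occur by slot $T$. The time differences within the pairs sum to at most $\sum_{t\le T}\|\bd^t\|_1$. The number $P_T$ of pairs is at most $NT$, and $\E P_T\ge\rho NT-\E\|\bd^T\|_1$. Each deviation starts at zero and moves by at most one per slot, so $(d^T_e)^2\le2\sum_{t\le T}|d^t_e|$. As $D<\infty$, this gives $\E\|\bd^T\|_1=o(T)$.

Adding $w^t_e$ over the paired services shows that
\[
\sum_{t\le T}\langle\bv^t,\bw^t\rangle\ge P_T\log\frac NB-\frac1B\Big(NT+\sum_{t\le T}\|\bd^t\|_1\Big).
\]
Take expectations, divide by $T$, and compare with (\ref{eq:score}). By the definition of $B$ we get $(N+N^2D)/B\ge N$. Thus
\[
D+\frac1N\ge\frac BN\ge(3e)^{-2}M^{-1/(\rho N)} .
\]
Bound (i) gives $1/N\le CD$, which proves (ii).

\subsubsection{Bounds (iii) and (iv)}
Take $\tau=sN$ with $s$ a positive integer, and put $\ell=\sqrt sN^2$. The entries of $\bX$ are independent binomials with variance in $[s/4,s]$, so their point masses are at most $C/\sqrt s$.

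Let $0<\kappa<1$, suppose $s\ge\kappa^{-2}$, and put $\theta=1/(\kappa\sqrt s)\le1$. For every real $y$ we have $\E e^{-\theta|X_e-y|}\le(C/\sqrt s)(1+2/\theta)\le3C\kappa$. By Markov's inequality, every fixed real matrix $\by$ satisfies
\begin{equation}
\label{eq:smallball}
\Prob\big[\|\bX-\by\|_1\le\kappa\ell\big]\le(C_1\kappa)^{N^2}.
\end{equation}
Fix $\kappa$ so that $C_1\kappa\le e^{-2}$ and $41C_1^2\kappa\le1/2$. We claim that
\begin{equation}
\label{eq:far}
\Prob\big[\|\bX-\bO\|_1>\kappa\ell/2\big]\ge1/2
\end{equation}
in case (iii). We claim the same in case (iv) if $s\le N/(8p)$, where $p=\log(M/N^2)\ge1$.

In case (iii), $\bO$ lies in the span of $\cS$, which has dimension at most $N^2/2$. The points of this span within distance $5\ell$ of $\E\bX$ form a set of diameter at most $10\ell$. By the volume bound, they have a $(\kappa\ell/2)$-net of size at most $(41/\kappa)^{N^2/2}$. By (\ref{eq:smallball}), $\bX$ is within $\kappa\ell$ of the net with probability at most $(41C_1^2\kappa)^{N^2/2}\le1/4$. Also $\Prob[\|\bX-\E\bX\|_1>4\ell]\le1/4$. Outside these two events, $\|\bX-\bO\|_1>\kappa\ell/2$.

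In case (iv), $\bO$ takes at most $\binom{M+\tau-1}{\tau}\le(e(1+M/\tau))^\tau$ values. This bound increases with $\tau$, and $\tau\le N^2/(8p)$. Its logarithm is therefore at most $\frac{N^2}{8p}\log(e(1+8pe^p))\le N^2$. A union bound in (\ref{eq:smallball}) gives (\ref{eq:far}).

Now $2\|(\bX-\bO)_+\|_1=\|\bX-\bO\|_1+\|\bX\|_1-\tau N$. By (\ref{eq:window}) and (\ref{eq:far}),
\[
4D\ge\frac{\kappa\sqrt s}4-\eps s\ge\frac{\kappa\sqrt s}8\qquad\text{if }s\le\frac{\kappa^2}{64\eps^2}.
\]
Let $s^\star=\kappa^2/(64\eps^2)$ in case (iii), and let $s^\star$ be the minimum of this number and $N/(8p)$ in case (iv). We have to show $D\ge c\sqrt{s^\star}$. If $s^\star\ge2\kappa^{-2}$, take $s=\lfloor s^\star\rfloor$. Otherwise $s^\star$ is bounded by a constant, and (ii) suffices because $M\le e^N$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:rr}}
\label{app:rr}

Fix a slot $t$. Let $X_e(u)$ and $O_e(u)$ count the targets and connections of VOQ $e$ in the $u$ slots ending at $t$. The processes $X_e$ all have the same law. We write $X$ for one copy.

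\subsubsection{Part (a)}
By Lindley's recursion, the lag of $e$ is $\max_{0\le u\le t}(X_e(u)-O_e(u))$. Under RR, $O_e(u)=\lfloor(u+\varphi_e)/N\rfloor$, and each phase $\varphi_e\in\{0,\dots,N-1\}$ belongs to $N$ VOQs. The lag is thus $\lceil W_e-\varphi_e/N\rceil$, where $W_e=\max_{0\le u\le t}(X_e(u)-u/N)$.

If $w$ is a multiple of $1/N$, the average of $\lceil w-\varphi/N\rceil$ over the $N$ phases is $w$. So the mean lag per VOQ equals $\E W_e$. Kingman's bound with increments $x^t_e-1/N$ gives $\E W_e\le(\rho/N)/(2\eps/N)=\rho/(2\eps)$.

\subsubsection{Part (b)}
Fix $s$ and let $t\ge sN$. Since $d_e^{t-u}\le0$,
\[
-d^t_e\ \ge\ g_e:=\max_{0\le u\le sN}\big(X_e(u)-O_e(u)\big).
\]
First fix the configuration sequence in the window. The average of $O_e(u)$ over $e$ is $u/N$. By convexity of the maximum,
\[
\sum_e\E g_e\ge N^2\gamma_N(s),\qquad \gamma_N(s):=\E\max_{0\le u\le sN}\big(X(u)-u/N\big).
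\]
For a fixed sequence the $g_e$ are independent and nonnegative, and $\E g_e^2\le s+s^2$. Hence $\E e^{\theta(\E g_e-g_e)}\le e^{\theta^2(s+s^2)/2}$ for $\theta\ge0$. The maximum of $\sum_e(\E g_e-g_e)$ over the at most $\Xi(sN)$ possible sequences therefore has mean at most $\sqrt{2N^2(s+s^2)\log\Xi(sN)}=o(N^2)$. This bound is uniform in $t$, so $D\ge\gamma_N(s)-o(1)$.

The finite-dimensional laws of $a\mapsto X(\lfloor aN\rfloor)$ converge to those of a Poisson process $\mathcal P$ of rate $\rho$. Apply Fatou's lemma on finite grids and refine the grids. This gives $\liminf_N\gamma_N(s)\ge\E\sup_{a\le s}(\mathcal P(a)-a)$. As $s\to\infty$, the right side increases to the mean stationary workload of the M/D/1 queue. By the Pollaczek--Khinchine formula, that mean is $\rho/(2\eps)$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:hull}}
\label{app:hull}

Take $C_0$ large, which forces $N\ge16$. Put $n=\lfloor N/2\rfloor$ and $p=\lfloor\frac14\log(M/N^2)\rfloor$, so that $1\le p\le n$. Let $\psi(u)=u^2$ for $|u|\le1$ and $\psi(u)=2|u|-1$ otherwise. By homogeneity, it suffices to consider
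\[
\mathcal Y=\Big\{\by\in\cH:\sum_e\psi(y_e)=N\Big\}.
\]
Separating the entries with $|y_e|\le1$ from the others gives, for $\by\in\mathcal Y$ and any $\bz$,
\begin{equation}
\label{eq:dual}
\langle\by,\bz\rangle\le\sqrt N\|\bz\|_2+N\|\bz\|_\infty .
\end{equation}
In particular, $\|\by\|_1\le2N^{3/2}$.

\subsubsection{A decomposition of a random configuration}
Fix $\by\in\mathcal Y$. Order the rows and the columns uniformly and independently. Consecutive pairs of rows and of columns form $n$ disjoint $2\times2$ blocks. Connect block $k$ straight or crossed according to an independent fair sign $\xi_k$. If $N$ is odd, connect the last row to the last column. The result $\bv$ is a uniform configuration, and
\[
\langle\by,\bv\rangle=U+\frac12\sum_{k=1}^n\xi_kZ_k .
\]
Here $Z_k=y_{ij}+y_{i'j'}-y_{ij'}-y_{i'j}$ if block $k$ has rows $i,i'$ and columns $j,j'$. The variable $U$ depends only on the orderings, and $\E U=\E\langle\by,\bv\rangle=0$.

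Since the line sums of $\by$ vanish, $\E[Z_k\mid i,j]=(N/(N-1))^2y_{ij}$. Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\E|Z_k|\ge\|\by\|_1/N^2,\qquad\sum_k\E\psi(Z_k)\ge n/N\ge1/3 .
\end{equation}

We next show that $\E(\sum_kZ_k^2)^{1/2}\ge c$. Two independent uniform blocks have disjoint rows and disjoint columns with probability at least $1/2$. So the joint law of two of our blocks is at most twice the product law. Let $V=\sum_k\min\{Z_k^2,1\}$ and $b=\E V$. Then $\E V^2\le b+2b^2$. If $b\ge1/6$, H\"older's inequality gives
\[
\E\sqrt V\ge b^{3/2}/(\E V^2)^{1/2}\ge b/\sqrt{1+2b}\ge c .
\]
If $b<1/6$, let $I_k$ be the indicator of $|Z_k|>1$. Then $\sum_k\E I_k<1/6$, while (\ref{eq:jensen}) gives $\sum_k\E[|Z_k|I_k]\ge1/12$. Hence
\[
\E\max_k|Z_k|\ge\sum_k\E\Big[|Z_k|I_k\Big(1-\sum_{l\ne k}I_l\Big)\Big]\ge\frac1{12}\Big(1-\frac26\Big).
\]

\subsubsection{An upper tail estimate}
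Split the blocks into $p$ groups, each of size at most $2n/p$, and let $S_g=\frac12\sum_{k\in g}\xi_kZ_k$. Khintchine's inequality gives
\[
\sum_g\E|S_g|\ge c\,\E\sum_g\Big(\sum_{k\in g}Z_k^2\Big)^{1/2}
\ge c\max\Big\{\E\Big(\sum_kZ_k^2\Big)^{1/2},\ \sqrt{\frac p{2n}}\sum_k\E|Z_k|\Big\}.
\]
Thus, for an absolute constant $c_2\in(0,1]$,
\[
\sum_g\E|S_g|\ge c_2+a(\by),\qquad a(\by):=c_2\sqrt p\,\|\by\|_1/N^{3/2}\le2\sqrt N .
\]
Given the orderings, the $S_g$ are independent and symmetric. Assign a fair random sign to any $S_g$ that equals zero. The event that all $p$ signs are positive has probability $2^{-p}$, and it is independent of $U$ and the $|S_g|$. Restricting to this event yields
\begin{equation}
\label{eq:tail}
\E\big(\langle\by,\bv\rangle-a(\by)\big)_+\ge2^{-p}\Big(\sum_g\E|S_g|-a(\by)\Big)\ge c_22^{-p}.
\end{equation}

\subsubsection{Sampling}
Draw $L=M-N$ independent uniform configurations $\bv_1,\dots,\bv_L$. Let $\Delta$ be the supremum over $\by\in\mathcal Y$ of the left side of (\ref{eq:tail}) minus its empirical average. Put $\bz=L^{-1}\sum_l\sigma_l\bv_l$, with independent fair signs $\sigma_l$. Symmetrization, the contraction principle \cite{ledoux} and (\ref{eq:dual}) give
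\[
\E\Delta\le2\E\sup_{\by\in\mathcal Y}\frac1L\sum_l\sigma_l\big(\langle\by,\bv_l\rangle-a(\by)\big)
\le2\Big(\sqrt N\,\E\|\bz\|_2+N\,\E\|\bz\|_\infty+2\sqrt{N/L}\Big).
\]
We have $\E\|\bz\|_2^2=N/L$. Since $L\ge N$, we also have $\E z_e^4\le4/(NL)^2$, and so $\E\|\bz\|_\infty\le\sqrt{2/L}$. Hence $\E\Delta\le9N/\sqrt L$.

This is less than $c_22^{-p}$ when $C_0$ is large, because $L\ge M/2$ and $2^p\le(M/N^2)^{1/4}$. For some sample, the empirical average is therefore positive for every $\by\in\mathcal Y$. That is, $\max_l\langle\by,\bv_l\rangle>a(\by)$ throughout $\mathcal Y$. Replace $\by$ by $-\by$ and take $c_0=c_2/\sqrt8$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:pmsl}}
\label{app:pmsl}

Condition on $\bd^{t-1}=\by+\bz$, and let $\bv^\star$ be the minimizer in the first action. Let $\boldsymbol\sigma$ have entry $1$ where $z_e>0$ and $-1$ elsewhere. The increment $\boldsymbol\delta=\br^t-\bx^t$ has mean
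\[
\E\boldsymbol\delta=\frac12\Big(\bv^\star-\frac1N\one\Big)-\frac\eps N\boldsymbol\sigma .
\]
The first term lies in $\cH$, and $\langle\by,\one\rangle=0$. Lemma \ref{lem:hull} and $\eps\le\eta/4$ give
\[
\langle\bz,\E\boldsymbol\delta\rangle=-\frac\eps N\|\bz\|_1,\qquad
\langle\by,\E\boldsymbol\delta\rangle\le-\frac{\eta}{2N}\|\by\|_1+\frac\eps N\|\by\|_1\le-\frac\eta{4N}\|\by\|_1 .
\]
The entries of $\boldsymbol\delta$ lie in $\{-1,0,1\}$, so $\E\|\boldsymbol\delta\|_2^2\le2N$. The squared norm of the projection of $\boldsymbol\delta$ on $\cH^\perp$ is at most $1/N$ times the sum of its $2N$ squared line sums. Each line sum has second moment at most $3$. Writing $\bd^t=\by'+\bz'$ in the same way, we obtain
\[
\E\|\by'\|_2^2-\|\by\|_2^2\le-\frac\eta{2N}\|\by\|_1+2N,\qquad
\E\|\bz'\|_2^2-\|\bz\|_2^2\le-\frac{2\eps}N\|\bz\|_1+6 .
\]
Take expectations and sum over slots. The time averages of $\E\|\by\|_1$ and $\E\|\bz\|_1$ are at most $4N^2/\eta$ and $3N/\eps$, respectively. \hfill\IEEEQED

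\subsection{Proof of Lemma \ref{lem:count}}
\label{app:count}

We use two classical inequalities. An $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n\ge e^{-n}$ \cite{egorychev,falikman}. A $0$--$1$ matrix with positive row sums $j_1,\dots,j_n$ has permanent at most $\prod_i(j_i!)^{1/j_i}$ \cite{bregman}.

In the next two steps, $\bmu$ is any $n\times n$ doubly stochastic matrix. We write $\bmu_i$ for its rows, and put $\mu(\pi)=\prod_i\mu_{i\pi(i)}$ for a permutation $\pi$.

\subsubsection{A law of high entropy}
There is a law $\nu$ on permutations with $\Prob_\nu[\pi(i)=j]=\mu_{ij}$ and
\begin{equation}
\label{eq:entropy}
\E_\nu\log\frac{\nu(\pi)}{\mu(\pi)}\le n .
\end{equation}
This follows from the scaling argument of \cite{lsw}. By convex duality, the largest entropy of a law with these marginals is
\[
\inf_{\bw}\Big(\log\per\bw-\sum_{\mu_{ij}>0}\mu_{ij}\log w_{ij}\Big),
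\]
where $\bw$ ranges over nonnegative matrices with the same support as $\bmu$. Scaling rows and columns does not change the bracket. By \cite{sinkhorn} we may therefore take $\bw$ doubly stochastic. Then $\log\per\bw\ge-n$, and $-\sum\mu_{ij}\log w_{ij}\ge-\sum\mu_{ij}\log\mu_{ij}$ by Gibbs' inequality. Since $\E_\nu\log\mu(\pi)=\sum\mu_{ij}\log\mu_{ij}$, this proves (\ref{eq:entropy}).

\subsubsection{An upper bound on the permanent}
We extend Bregman's inequality by linearity, as in \cite{soules}. Let $\mu^*_{i1}\ge\dots\ge\mu^*_{in}$ be the sorted entries of row $i$, and put $\mu^*_{i,n+1}=0$. The row is the sum over $j$ of $\mu^*_{ij}-\mu^*_{i,j+1}$ times the indicator of its $j$ largest positions. The bound $j!\le e\sqrt j(j/e)^j$ implies $(j!)^{1/j}\le j/e+\sum_{l\le j}1/l$. Multilinearity, summation by parts and the Cauchy--Schwarz inequality give
\begin{align}
\per\bmu&\le\prod_i\sum_j(\mu^*_{ij}-\mu^*_{i,j+1})(j!)^{1/j}
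\le\prod_i\Big(\frac1e+\sum_j\frac{\mu^*_{ij}}j\Big)\nonumber\\
&\le\exp\Big(-n+4\sum_i\|\bmu_i\|_2\Big).\label{eq:per}
\end{align}

\subsubsection{Embedding the pool}
Put $k=N-m$ and $n=N+k$. Let $a_i$ be one minus the $i$th row sum of $\bq/Y$, and define $b_j$ likewise for columns. These numbers lie in $[0,1]$, and $\sum a_i=\sum b_j=k$.

Form $\bmu$ by bordering $\bq/Y$ with $k$ extra columns having entries $a_i/k$ and $k$ extra rows having entries $b_j/k$. The $k\times k$ corner is zero. If $k=0$, take $\bmu=\bq/Y$. This matrix is doubly stochastic. A permutation $\pi$ in its support restricts to a partial configuration $\br(\pi)\le\bq$ with exactly $m$ ones, which meets every line of $\bq$ with sum $Y$. So $\br(\pi)$ is good precisely when
\[
f(\pi):=\langle\br(\pi),\bq\rangle\ge Km/2 .
\]

Put $W=\sqrt N\|\bq\|_2$, so that $W^2=NKmY$. Since $\bq$ is integral, $K\ge1$, and hence $W/Y\ge\sqrt N/2$. The Euclidean norms of the rows of $\bq$ sum to at most $W$. Consequently
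\[
0\le f\le W,\qquad\E_\nu f=Km,\qquad\sum_i\|\bmu_i\|_2\le W/Y+2\sqrt k\le4W/Y .
\]

\subsubsection{Counting}
Let $Z=\log(\nu(\pi)\per\bmu/\mu(\pi))$. By (\ref{eq:entropy}) and (\ref{eq:per}), $\E_\nu Z\le16W/Y$. Also $\E_\nu(-Z)_+\le\E_\nu e^{-Z}\le1\le2W/Y$. Thus $\E_\nu Z_+\le18W/Y$, and $\Prob_\nu[Z>72N]\le W/(4NY)$.

The event $Z>72N$ therefore contributes at most $W^2/(4NY)=Km/4$ to $\E_\nu f$. The event $f<Km/2$ contributes at most $Km/2$. It follows that
\[
\Prob_\nu[f\ge Km/2,\ Z\le72N]\ge\frac{Km}{4W}\ge\frac1{8\sqrt N}\ge e^{-2N}.
\]
When $Z\le72N$, we have $\mu(\pi)\ge e^{-74N}\nu(\pi)$, because $\per\bmu\ge e^{-2N}$. So the permutations with $\br(\pi)$ good have total weight $\sum\mu(\pi)\ge e^{-76N}$.

For a fixed $\br$, put $q(\br)=\prod_{e:r_e=1}q_e$. The permutations restricting to $\br$ have total weight at most $Y^{-m}q(\br)(k!/k^k)^2\le Y^{-m}q(\br)$. Hence
\[
\sum_{\br\text{ good}}q(\br)\ge e^{-76N}Y^m,\qquad\text{while}\qquad
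\sum_{\br\text{ good}}q(\br)^2\le\frac{\|\bq\|_2^{2m}}{m!}\le(eKY)^m .
\]
By the Cauchy--Schwarz inequality, the number of good $\br$ is at least $e^{-152N}Y^{2m}/(eKY)^m\ge e^{-153N}(Y/K)^m$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:pool}}
\label{app:pool}

\subsubsection{Padding}
Put $u=\sqrt{ANB}$. Given a batch, let $a_i$ and $b_j$ be the amounts by which its row and column sums fall short of $B$, and let $S=\sum a_i=\sum b_j$. If $S>0$, integrality of network flows lets us round $(a_ib_j/S)$ to a nonnegative integer matrix with the same line sums and with entries at most $1+B^2/S$. Its squared norm is at most $S+B^2\le2NB$.

Add this matrix to the batch as dummy cells, and then delete dummy cells until $mB$ cells remain. The padded batch is a pool of level $B$ with Euclidean norm at most $3u$.

\subsubsection{The service rule}
Start with a padded empty batch. Adding a new padded batch raises the level of the pool from $B$ to $2B$. In each of the next $B$ slots, remove a good partial configuration. A connection that removes a dummy cell is idled. The pool never holds more than $2mB\le2NB$ cells.

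A removal at level $Y$ satisfies
\[
\|\bq-\br\|_2^2=\|\bq\|_2^2-2\langle\br,\bq\rangle+m\le(1-1/Y)\|\bq\|_2^2+m .
\]
The product of $1-1/Y$ over $B<Y\le2B$ is $1/2$. Suppose the norm is at most $9u$ before a batch is added. It is then at most $12u$ afterwards. The squared norm stays at most $145u^2$ during the $B$ removals, and ends at most $72u^2+mB\le(9u)^2$. By induction, every pool from which we remove cells has $B<Y\le2B$ and $K\le290A$.

\subsubsection{The library}
A good $\br$ lies in $(N-m)!$ configurations, and a configuration contains at most $2^N$ partial configurations. By Lemma \ref{lem:count}, for each pool with $B<Y\le2B$ and $K\le290A$, a uniform configuration contains a good $\br$ with probability at least
\[
\theta=2^{-N}e^{-153N}\Big(\frac{B}{290AN}\Big)^m .
\]
There are at most $(2N+1)^{N^2}$ such pools. Draw $\lceil\theta^{-1}N^2\log(2N+2)\rceil$ independent uniform configurations. By a union bound, with positive probability each of these pools has a good $\br$ inside some drawn configuration. The number drawn is at most $(CA)^N(N/B)^m$. \hfill\IEEEQED

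\subsection{Proof of Theorem \ref{thm:large}}
\label{app:large}

RR proves both parts for bounded $N$, so assume that $N$ is large. Steps 1--6 prove part (a).

\subsubsection{Parameters}
Put $\beta=M^{-1/(\rho N)}$ and
\[
B=\big\lceil\max\{28/\eps,\ C_3N\beta\}\big\rceil,\qquad
m=\min\big\{N,\ \lceil(\rho+1/\log N)N\rceil+1\big\}.
\]
If $B>N$, then $1/(N\eps)+\beta\ge c$. In that case, use a library of size $\lfloor e^N\rfloor$, for which $\eta\ge c$. Either PMSL or RR gives $D\le C(1+1/(N\eps))$, which suffices. From now on $B\le N$, and so $\eps\ge28/N$.

We apply Theorem \ref{thm:pool} with an absolute constant $A$, determined in Step 4 and independent of $C_3$. The size of its library is at most
\[
(CA)^N(N/B)^{\rho N}N^{N/\log N+2}\le(CAe)^NN^2C_3^{-N/2}M .
\]
This is at most $M$ when $C_3$ is large enough.

\subsubsection{A fluid schedule}
We use the following property of the store-and-forward allocation \cite[Theorem 4.1 and equation (16)]{swz}. Unit jobs arrive on finitely many routes as independent Poisson processes. Each route uses a set of resources, and each resource has load less than its capacity. Then the jobs can be served fractionally, within the capacities, so that the system has a stationary version with the following population law. The vector of job counts is distributed as a sum of independent vectors, one per resource. The vector of a resource has a geometric number of jobs, with mean $\text{load}/(\text{capacity}-\text{load})$. Each of these jobs independently picks a route through the resource, with probability proportional to the arrival rate.

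Our routes are the VOQs, each with arrival rate $\lambda=-\log(1-\rho/N)$. Note that $N\lambda\le\rho+1/N\le1$. Each of the $2N$ ports is a resource of capacity $1-7/B\ge1-\eps/4$. One more resource, the fabric, is used by all routes and has capacity $(\rho+1/\log N)N$. The geometric means are at most $2/\eps$ for a port and at most $2\log N$ for the fabric. The mean total population is at most $5N/\eps$.

Group the slots into \emph{frames} of $B$ slots, and the frames into \emph{epochs} of $N^2$ frames. An epoch has at most $N^3$ slots. In each epoch, simulate the fluid system from a fresh independent stationary state. Using extra randomness, generate its arrivals so that route $e$ has an arrival in $(t-1,t]$ exactly when $x^t_e=1$. The first such arrival represents the \emph{real} cell with target $t$. All other jobs, including the initial ones, are fictitious. The simulations of different epochs are i.i.d.

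\subsubsection{Rounding}
Consider the real cells that finish within the epoch. For each such cell and each frame, take as a variable the fraction of the cell served in that frame. The variables of a cell sum to one. Each variable also occurs in three capacity sums: those of its two ports and of the fabric in that frame.

Suppose that $J>0$ variables are fractional. At most $J/2$ cells have a fractional variable, and at most $3J/7$ capacity sums contain seven or more fractional variables. Since $J/2+3J/7<J$, we can move the fractional variables, keeping all these sums fixed, until one of them reaches $0$ or $1$. Repeat until none is fractional. A capacity sum changes only when it has at most six fractional variables, so it rises by at most $6$ in total.

Each finished real cell is now assigned to a frame in which it received fluid service. Even with one more cell added, a frame has line sums at most $B$ and at most $(\rho+1/\log N)NB+7$ cells. These two bounds imply that it has at most $mB$ cells.

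\subsubsection{The frames are spread out}
Let $\bH_f$ count the jobs that are present at the start of frame $f$ or arrive during it. The matrix of cells assigned to $f$ is at most $\bH_f$. We claim that, for an absolute constant $A_0\ge1$,
\begin{equation}
\label{eq:spread}
\Prob\big[\|\bH_f\|_2^2>A_0NB\big]\le N^{-10}.
\end{equation}
In law, $\bH_f$ is a sum of four matrices, coming from the inputs, the outputs, the fabric and the new arrivals. It suffices to bound each of them by $CNB$ in squared norm, outside an event of probability $N^{-10}/4$. The fabric matrix has more than $\sqrt N$ jobs with probability at most $e^{-c\sqrt N/\log N}$, which is small enough.

Each of the other three matrices has independent rows, after transposing the one for the outputs. A row consists of $g$ jobs placed uniformly and independently, where $g$ is geometric or Poisson with mean at most $B$. Let $S$ be the sum of the squared entries of the row. It equals the sum, over the $g$ jobs, of the number of jobs in that job's position. Given $g$, each summand has the law of $1+\mathrm{Bin}(g-1,1/N)$. By Minkowski's inequality,
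\[
\E[S^{20}\mid g]^{1/20}\le Cg(1+g/N).
\]
As $B\le N$, we get $(\E S^{20})^{1/20}\le CB$. By the Marcinkiewicz--Zygmund inequality, the sum of the $N$ independent copies of $S$ has twentieth central moment at most $(C\sqrt NB)^{20}$. Its mean is at most $CNB$, so Markov's inequality proves (\ref{eq:spread}).

Call an epoch \emph{bad} if $\|\bH_f\|_2^2>A_0NB$ for one of its frames. This has probability at most $N^{-8}$. Put $A=4A_0$.

\subsubsection{The policy}
At the end of each frame, hand the cells assigned to it to the rule of Theorem \ref{thm:pool}, unless the epoch is bad. At the end of an epoch, put its real cells that were not handed over into overflow queues, one per VOQ. Associate the $N^2$ frames of each epoch with the $N^2$ VOQs. In every epoch, good or bad, the batch of a frame also receives one overflow cell of its VOQ, if one is waiting.

By Steps 3 and 4, every batch is a $(B,m,A)$-batch. No cell is handed over before its target slot, so the policy is lead-free. It looks ahead by at most one epoch.

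\subsubsection{The distortion}
Fix a VOQ, and let $U$ be the number of its cells sent to overflow in one epoch. Then $U\le n_e+N^3I$, where $n_e$ is its fluid population at the end of the epoch and $I$ is the indicator of a bad epoch. The variable $n_e$ is distributed as a sum of three independent geometric variables, with total mean $\alpha\le5/(N\eps)\le5/28$. Hence $\E n_e^2\le\alpha+2\alpha^2$, and
\[
\E U\le1/2,\qquad\E U^2\le C/(N\eps).
\]
The length of the overflow queue at the start of epoch $j$ obeys $Q_{j+1}=(Q_j-1)_++U_j$, with i.i.d.\ $U_j$. Kingman's bound, applied to $(Q_j-1)_+$, gives $\E Q_j\le\E U^2+\E U\le C/(N\eps)$.

Consider a slot in frame $f$ and a cell whose target has passed but which has not been served. There are four possibilities. The cell is in the pool, or it is in overflow, or it belongs to the current epoch and that epoch is bad, or it is counted in $\bH_f$. Therefore
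\[
\E\|\bd^t\|_1\le2NB+\frac{CN}\eps+N^2\cdot N^3\cdot N^{-8}+\Big(\frac{5N}\eps+NB\Big)\le CNB .
\]
So $D\le CB/N\le C(1/(N\eps)+\beta)$.

\subsubsection{Part (b)}
Replace $28/\eps$ by $C_4\log N/\eps^2$ in the definition of $B$, with $C_4$ large. The case $B>N$ is handled as in Step 1, and both policies used there are causal.

If $B\le N$, omit the fluid system. Accept the targets of a frame if their line sums are at most $B-1$, their total is at most $mB-1$, and their squared norm is at most $A_0NB$. Accepted targets are handed over at the end of the frame. Rejected targets go to overflow at the end of the epoch, and overflow cells are added to batches as in Step 5. This policy is causal.

By Chernoff bounds, the first two conditions fail with probability at most $2Ne^{-c\eps^2B}+e^{-cNB/\log^2N}\le N^{-10}$. (When $m=N$, the first condition implies the second.) The targets are dominated by the Poisson arrivals of Step 4, so the third condition also fails with probability at most $N^{-10}$. Call an epoch bad if it contains a rejected frame. Step 6 now applies with $n_e=0$, and gives $D\le CB/N$. \hfill\IEEEQED

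\begin{thebibliography}{99}

\bibitem{dua} A. Dua and N. Bambos, ``Packet scheduling in switches with target outflow profiles,'' arXiv:1101.0011, 2011.

\bibitem{rotornet} W. M. Mellette et al., ``RotorNet: A scalable, low-complexity, optical datacenter network,'' in \emph{Proc. ACM SIGCOMM}, 2017.

\bibitem{neely} M. J. Neely, E. Modiano, and Y.-S. Cheng, ``Logarithmic delay for $N\times N$ packet switches under the crossbar constraint,'' \emph{IEEE/ACM Trans. Netw.}, vol. 15, 2007.

\bibitem{hajek} B. Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol. 10, 1985.

\bibitem{stz} D. Shah, J. N. Tsitsiklis, and Y. Zhong, ``Optimal scaling of average queue sizes in an input-queued switch: an open problem,'' \emph{Queueing Syst.}, vol. 68, pp. 375--384, 2011.

\bibitem{swz} D. Shah, N. S. Walton, and Y. Zhong, ``Optimal queue-size scaling in switched networks,'' \emph{Ann. Appl. Probab.}, vol. 24, pp. 2207--2245, 2014.

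\bibitem{maguluri} S. T. Maguluri and R. Srikant, ``Heavy traffic queue length behavior in a switch under the MaxWeight algorithm,'' \emph{Stoch. Syst.}, vol. 6, 2016.

\bibitem{ameen} T. Ameen and W. Wang, ``Approaching optimal scaling of queue size for an input-queued switch,'' arXiv:2610.37521, 2026.

\bibitem{towles} B. Towles and W. J. Dally, ``Guaranteed scheduling for switches with configuration overhead,'' \emph{IEEE/ACM Trans. Netw.}, vol. 11, 2003.

\bibitem{keslassy} I. Keslassy, M. Kodialam, T. V. Lakshman, and D. Stiliadis, ``On guaranteed smooth scheduling for input-queued switches,'' \emph{IEEE/ACM Trans. Netw.}, vol. 13, 2005.

\bibitem{gamarnik} D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia, ``Delay, memory, and messaging tradeoffs in distributed service systems,'' \emph{Stoch. Syst.}, vol. 8, 2018.

\bibitem{gluskin} E. D. Gluskin, ``Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces,'' \emph{Math. USSR-Sb.}, vol. 64, 1989.

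\bibitem{guedon} O. Gu\'edon, F. Krahmer, C. K\"ummerle, S. Mendelson, and H. Rauhut, ``On the geometry of polytopes generated by heavy-tailed random vectors,'' \emph{Commun. Contemp. Math.}, vol. 24, 2022.

\bibitem{kwapien} S. Kwapie\'n and C. Sch\"utt, ``Some combinatorial and probabilistic inequalities and their application to Banach space theory,'' \emph{Studia Math.}, vol. 82, 1985.

\bibitem{beck} J. Beck and T. Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol. 3, 1981.

\bibitem{kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, 1962.

\bibitem{ledoux} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{egorychev} G. P. Egorychev, ``The solution of van der Waerden's problem for permanents,'' \emph{Adv. Math.}, vol. 42, 1981.

\bibitem{falikman} D. I. Falikman, ``Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix,'' \emph{Math. Notes}, vol. 29, 1981.

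\bibitem{bregman} L. M. Bregman, ``Some properties of nonnegative matrices and their permanents,'' \emph{Soviet Math. Dokl.}, vol. 14, 1973.

\bibitem{lsw} N. Linial, A. Samorodnitsky, and A. Wigderson, ``A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents,'' \emph{Combinatorica}, vol. 20, 2000.

\bibitem{sinkhorn} R. Sinkhorn and P. Knopp, ``Concerning nonnegative matrices and doubly stochastic matrices,'' \emph{Pacific J. Math.}, vol. 21, 1967.

\bibitem{soules} G. W. Soules, ``New permanental upper bounds for nonnegative matrices,'' \emph{Linear Multilinear Algebra}, vol. 51, 2003.

\end{thebibliography}

\end{document}
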